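# A Closed-Form Hammer for Horn Verification Conditions Modulo Expansive Upper Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bernays-Schönfinkel clauses over the reals whose constraints are comparisons and upper bounds $y\le f(\bar x)$ by *expansive* functions. Such a function is continuous, strictly increasing and unbounded, and it exceeds each argument of its result sort. Examples are $x+1$, addition of positive reals, and multiplication of reals above $1$. We prove that the least model of every Horn clause set of this kind is defined by a computable quantifier-free formula that does not depend on the interpretation of the functions. Variable ranges and recursion are unrestricted. For semialgebraic functions, this decides all universal conjectures, even those with arbitrary polynomial constraints. For non-Horn clauses over such functions, satisfiability remains decidable, but universal conjectures are undecidable already with the bound $y\le x+1$. Horn satisfiability becomes undecidable if we add any continuous, strictly increasing, semialgebraic function on one sort that somewhere falls below one of its arguments.

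## 1 Introduction

A supervisor is a small set of rules that checks the output of safety critical software. Bromberger et al. [4] model supervisors by Horn clauses over linear real arithmetic and verify two kinds of conditions. Existential conjectures ask whether some bad situation is derivable. Universal conjectures ask whether the rules do their job for every input. Their Datalog hammer decides both kinds, for positive conjectures, by instantiation with finitely many test points. It requires that every constraint becomes a simple bound $x\triangleleft c$ once table entries are substituted. So a rule may compare an unknown real value with a threshold, but it cannot compute with it. Some restriction is needed, because difference constraints already lead to undecidability [9, 13].

We show that recursive rules can compute with unknown reals, provided that the result is used as an upper bound. Our fragment BS(EUB), for *expansive upper bounds*, has simple bounds, comparisons of variables, and premises such as
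$$|x-y|\le 3,\qquad z\le x+y,\qquad v'\le v+at,\qquad p'\le p+vt+\tfrac12at^2 .$$
The variables in the last three are positive, and the last two need a suitable assignment of sorts (Definition 1). Negations of such premises are not allowed. We write HBS(EUB) for the Horn fragment.

Universal conjectures raise a new difficulty here. The depth of the derivation needed for an input can grow without bound, so bottom-up evaluation diverges. A conjecture can even be true over the reals and false over a non-Archimedean real closed field (Example 3). No calculus that is sound for all real closed fields proves such a conjecture.

Our main contribution is a hammer that removes the recursion altogether (Theorem 10). For each predicate of an HBS(EUB) clause set, it computes a quantifier-free definition of that predicate in the least model. The same definition is correct for all expansive interpretations of the function symbols. For semialgebraic functions, universal conjectures and positive first-order conjectures are therefore decidable (Theorem 12). One can also decide whether a universal conjecture built from free atoms and comparisons of terms holds for *all* expansive functions (Corollary 13).

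Our second contribution locates the limits of this result. For semialgebraic expansive functions the picture is as follows.

| | satisfiability | universal conjectures |
|---|---|---|
| HBS(EUB) | decidable | decidable (Theorem 12) |
| BS(EUB) | decidable (Theorem 15) | undecidable (Theorem 16) |

For simple bounds, one test point scheme covers all four entries [4]. Here the entries come apart. Theorem 17 shows in addition that functions that fall below an argument cannot be admitted. We prove no complexity bound for the hammer and have not implemented it.

**Related Work:** The sorted Datalog hammer [5] extends [4], but still reduces the relevant constraints to simple bounds. Voigt [24] decides the Bernays-Schönfinkel-Ramsey fragment with simple bounds and variable comparisons, and also with difference constraints between bounded variables.

Closed forms for Datalog with constraints go back to Kanellakis, Kuper and Revesz [15]. The closest results are those of Revesz for gap-order and half-addition constraints [19, 20]. These are *lower* bounds such as $x+c\le y$ with $c\ge0$. Chaining them yields ever stronger constraints, and bottom-up evaluation terminates. Chaining our upper bounds yields ever weaker constraints, so we have to compute the limit of a divergent evaluation. Limit Datalog [14] and initial limit Datalog [6] allow addition in recursion. They work over the integers or countable well-quasi-orders, and they require predicates to be upward or downward closed in their numeric arguments. Our predicates need not be monotone.

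The proofs use several known ideas. Expansive functions are close to Knuth's superior functions [16] and to the interpretations behind simplification orderings [8]. The loop in Theorem 10 follows the method of Valk and Jantzen [23]. Unboundedness tests are used in a similar way to compute downward closures of languages [25, 1]. Our test is the limitedness theorem of Hashiguchi [11], in the version for trees by Colcombet and Löding [7]. Limitedness has been used before to decide whether a fixed-point iteration is bounded [2]. The proof of Theorem 16 reduces from the contractibility of loops, as Gafni and Koutsoupias [10] do for distributed tasks.

Section 2 introduces the fragment, and Section 3 develops the hammer. Section 4 contains the two undecidability results, and Section 5 concludes.

## 2 Preliminaries

**Expansive Upper Bounds:** A *signature* has sorts $1,\dots,h$, finitely many constants, and finitely many function symbols $f:s_1\times\dots\times s_r\to s$ with $r\ge1$ and $s_1,\dots,s_r\le s$. Thus values never flow from a higher sort to a lower one.

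**Definition 1.** A structure $\mathcal B$ for the signature is *expansive* if it interprets each sort $s$ by an interval $I_s=(a_s,\infty)$ with $a_s\in\mathbb R\cup\{-\infty\}$, and each $f:s_1\times\dots\times s_r\to s$ by a function such that:

- (E1) $f$ is continuous, and it is strictly increasing and unbounded above in each argument when the others are fixed;
- (E2) $f(b_1,\dots,b_r)>b_i$ whenever $s_i=s$.

It is *semialgebraic* if its intervals, constants and functions are given by first-order formulas over the ordered field of reals with rational coefficients.

**Example 2.** With a single sort we can use $x+c$ for $c>0$ and $e^x$ on $\mathbb R$, or $x+y$ and $2x$ on $(0,\infty)$, or $xy$ on $(1,\infty)$. Condition (E2) does not concern arguments of lower sorts. Let all sorts be $(0,\infty)$, with $a,t$ of sort 1, $v$ of sort 2, and $p$ of sort 3. Then $v+at$ is an expansive function into sort 2, and $p+vt+\frac12at^2$ and $v/2$ are expansive functions into sort 3.

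A *symbol* is a variable or a constant. An *EUB atom* is a well-sorted atom of one of the forms
$$u\triangleleft v\quad(\triangleleft\in\{\le,<,\ne,=,>,\ge\}),\qquad u\le f(\bar v),\qquad u<f(\bar v),$$
where $u$, $v$ and the entries of $\bar v$ are symbols. Assignments always give constants their values in $\mathcal B$, and they extend to terms as usual.

**Clauses and Conjectures:** A BS(EUB) *clause* has the form $\Lambda\parallel C$. Here $\Lambda$ is a finite conjunction of EUB atoms, and $C$ is a disjunction of literals over *free* (uninterpreted) predicates whose arguments are variables. The clause stands for the universal closure of $\Lambda\to C$. Clause sets $N$ are finite. A model of $N$ over $\mathcal B$ extends $\mathcal B$ by an interpretation of the free predicates. We write $N\models_{\mathcal B}\varphi$ if all such models satisfy $\varphi$. A *universal conjecture* is a sentence $\forall\bar y.\varphi$ with $\varphi$ quantifier-free.

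A clause is *Horn* if it has at most one positive literal. In a Horn clause set, we give each clause without a positive literal a fresh nullary head $\mathit{Goal}$. The result has a least model over $\mathcal B$. The original set is satisfiable if and only if $\mathit{Goal}$ is false in that model.

Clauses can be split on $\ne$, and an equation is a pair of inequalities. An atom $u<f(\bar v)$ can be replaced by $u<w,\ w\le f(\bar v)$ with $w$ fresh. So we assume that a *constraint* $\Lambda$ consists of *order atoms* $u\le v$, $u<v$ and *function atoms* $u\le f(\bar v)$. It is *order-consistent* if no cycle of its order atoms contains a strict atom.

**Example 3.** A controller starts at speed $x$. While it is below the target $w$, it may raise the speed by at most $a$. All variables range over $(0,\infty)$.
$$\parallel\ \mathit{Ramp}(x,w,a,x),\qquad\quad y<w,\ z\le y+a\ \parallel\ \mathit{Ramp}(x,w,a,y)\to\mathit{Ramp}(x,w,a,z).$$
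In the least model, $\mathit{Ramp}(x,w,a,z)$ is equivalent to $z=x\lor(x<w\land z<w+a)$. So the conjecture $\forall x,w,a.\ x\le w\to\mathit{Ramp}(x,w,a,w)$ is a consequence. The number of steps needed is about $(w-x)/a$, which is unbounded. Over a field with an infinitesimal $a$, the conjecture fails.

**Well-Quasi-Orders and Trees:** A quasi-order is a *well-quasi-order* (wqo) if every infinite sequence $e_1,e_2,\dots$ has $i<j$ with $e_i\le e_j$. The *embedding* $\trianglelefteq$ is the least reflexive relation on terms such that $t\trianglelefteq t'_i$ for some $i$ implies $t\trianglelefteq f(\bar t')$, and $t_i\trianglelefteq t_i'$ for all $i$ implies $f(\bar t)\trianglelefteq f(\bar t')$.

**Theorem 4** (Higman [12], Kruskal [17]). Embedding is a wqo on the terms over a finite signature. The finite downward closed subsets of a wqo are well-quasi-ordered by inclusion.

**Theorem 5.** Consider monadic second-order logic (MSO) on finite trees over a finite ranked alphabet.

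- (a) It is decidable whether a given sentence holds in all trees [22].
- (b) Given a formula $\psi(X)$, it is decidable whether there is an $n\in\mathbb N$ such that every tree has a set $X$ of at most $n$ nodes satisfying $\psi(X)$ [7].

Part (b) is the boundedness problem for the cost monadic formula $\exists X.\,|X|\le N\land\psi(X)$.

## 3 The Theory of the Hammer

The hammer rests on three observations. First, a derivation works for an input exactly if the input satisfies certain inequalities $\ell\le t$ or $\ell<t$ that can be read off the derivation. Second, each input violates only finitely many inequalities of this shape. So an input is not derivable exactly if a *finite* set of violated inequalities meets all derivations. Third, finitely many such sets suffice for all inputs, and they can be computed.

### Eliminating Variables from a Constraint

Fix an expansive structure and a finite set $L$ of symbols that contains all constants. We call its elements *anchors*. Let $\alpha$ be an assignment of the anchors.

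**Lemma 6.**

- (a) If $t\trianglelefteq t'$ are terms over $L$ of the same sort, then $\alpha(t)\le\alpha(t')$.
- (b) For each $b\in\mathbb R$, only finitely many terms over $L$ have value at most $b$.

*Proof.* (a) Use induction on the definition of $\trianglelefteq$. The argumentwise case follows from (E1). If $t$ embeds into an argument $t'_i$ of $t'$, then the root symbol of $t$ occurs in $t_i'$. So the sort of $t_i'$ lies between those of $t$ and $t'$. All three sorts are then equal, and (E2) applies.

(b) We may assume that each sort has an anchor, and we use induction on the sort $s$. By the induction hypothesis, each lower sort $s'$ has a least term value $\mu_{s'}$.

Call a term of sort $s$ *basic* if it has no argument of sort $s$. If a basic term $f(\bar t)$ has value at most $b$, then $f(\mu_{s_1},\dots,\alpha(t_i),\dots,\mu_{s_r})\le b$ for each $i$. By (E1) this bounds $\alpha(t_i)$, so there are finitely many such terms. Every term of sort $s$ is at least as large as one of its basic subterms. Hence sort $s$ also has a least term value $\mu_s$.

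Now consider all terms of sort $s$ with value at most $b$. Their subterms of sort $s$ have values in $[\mu_s,b]$. As before, the lower-sorted arguments of these subterms have bounded values, so they come from a finite set. By (E2), continuity, and the compactness of $[\mu_s,b]$, there is a $\delta>0$ such that each of these subterms exceeds each of its arguments of sort $s$ by at least $\delta$. This bounds the nesting depth within sort $s$, and only finitely many terms remain. ∎

The next lemma deals with strict atoms. A symbol $u\in Z$ should be thought of as lying slightly below $m(u)$.

**Lemma 7.** Let $\Lambda$ be order-consistent, $m$ an assignment of its symbols, and $Z$ a set of variables. Suppose that each atom $u\triangleleft e$ of $\Lambda$ satisfies:

1. $m(u)\le m(e)$;
2. if $m(u)=m(e)$, and the atom is strict or $e$ contains a symbol of $Z$, then $u\in Z$.

Then $\Lambda$ has a solution $\beta\le m$ that agrees with $m$ outside $Z$.

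*Proof.* Let $\rho(u)\ge1$ be the number of symbols reachable from $u$, including $u$, by following order atoms from left to right. An atom $u\le v$ gives $\rho(u)\ge\rho(v)$. By order-consistency, an atom $u<v$ gives $\rho(u)>\rho(v)$.

The *level* of $u$ is the pair consisting of its sort and $m(u)$. Levels are ordered lexicographically. Take a number $\varepsilon_\lambda>0$ for each level $\lambda$. Put $\beta(u)=m(u)-\varepsilon_\lambda\rho(u)$ for $u\in Z$ of level $\lambda$, and $\beta(u)=m(u)$ for $u\notin Z$. If all $\varepsilon_\lambda$ are small, then all values stay in their intervals, and all atoms with $m(u)<m(e)$ hold by continuity. There are three cases for an atom with $m(u)=m(e)$.

- If $u\notin Z$, then the atom is not strict and $e$ avoids $Z$. It holds with equality.
- If $u\in Z$ and $e$ is a symbol $v$, then either $v\notin Z$ and $\beta(u)<\beta(v)$, or $v\in Z$ has the same level as $u$ and the atom holds by the properties of $\rho$.
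- If $u\in Z$ and $e=f(\bar v)$, then each $v_i$ has a lower sort or, by (E2), a smaller value of $m$. So it has a lower level than $u$. Since $\beta(u)<f(m(\bar v))$, the atom holds once the $\varepsilon_\lambda$ of all lower levels are small enough.

It therefore suffices to choose the $\varepsilon_\lambda$ from the highest level downwards. ∎

We derive inequalities $u\le t$ and $u<t$, where $t$ is a term over $L$, from a constraint $\Lambda$ by three rules:

- Derive $\ell\le\ell$ for each anchor $\ell$.
- From an order atom $u\triangleleft v$ of $\Lambda$ and a derived $v\triangleleft_1t$, derive $u\triangleleft' t$.
- From a function atom $u\le f(\bar v)$ of $\Lambda$ and derived $v_i\triangleleft_it_i$ for all $i$, derive $u\triangleleft' f(\bar t)$.

The conclusion is strict if and only if the atom or one of the premises is strict. A *bound* is a well-sorted inequality $\ell\le t$ or $\ell<t$ with $\ell\in L$ and $t$ a term over $L$. Let $\operatorname{bnd}(\Lambda)$ be the set of derivable bounds. It does not depend on the structure.

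**Lemma 8.** There are numbers $M_s\in I_s$, larger than all values of $\alpha$ on $L$, such that the following are equivalent for every constraint $\Lambda$:

- (i) $\alpha$ extends to a solution of $\Lambda$;
- (ii) $\Lambda$ is order-consistent and $\alpha$ satisfies $\operatorname{bnd}(\Lambda)$;
- (iii) $\alpha$ extends to a solution of $\Lambda$ in which all values of sort $s$ are at most $M_s$.

*Proof.* Clearly (iii) implies (i). The rules are sound by (E1), so (i) implies (ii).

To define the $M_s$, add a new anchor $\top_s$ of each sort with an arbitrary initial value. Let $\mu_s$ be the resulting least term value of sort $s$. It remains a lower bound when the values of the new anchors are raised. Choose $M_h,\dots,M_1$ in this order. Take $M_s$ larger than all initial anchor values, and so large that
$$f(\mu_{s_1},\dots,M_s,\dots,\mu_{s_r})\ge M_{s'}$$
for every $f$ with result sort $s'>s$ and every argument position of sort $s$. This is possible by (E1). Now give $\top_s$ the value $M_s$. By induction on terms, using (E2) and the displayed inequality, every term of sort $s$ that contains a new anchor has value at least $M_s$.

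Assume (ii). Extend $\Lambda$ by $u\le\top_s$ for each of its symbols $u\notin L$, where $s$ is the sort of $u$. This preserves order-consistency. Moreover, all derivable bounds remain true. A bound on $\ell\in L$ without a new anchor already belongs to the original $\operatorname{bnd}(\Lambda)$. A bound on $\ell\in L$ with a new anchor is true by the choice of the $M_s$. The only derivable bound on $\top_s$ is $\top_s\le\top_s$.

Every symbol $u$ now has a derivable inequality $u\triangleleft t$. Let $m(u)$ be the least value of such a $t$, which exists by Lemma 6(b). Let $Z$ contain those $u$ for which a strict inequality attains this value. Since all derivable bounds are true, every anchor keeps its value under $m$ and lies outside $Z$.

Given an atom $u\triangleleft e$, choose for each symbol of $e$ an inequality that attains its minimum, and choose a strict one for symbols in $Z$. One rule application yields an inequality for $u$ with value $m(e)$. It is strict if the atom is strict or $e$ contains a symbol of $Z$. Thus the hypotheses of Lemma 7 hold, and (iii) follows. ∎

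### Hammering Horn Clause Sets into Closed Forms

Fix an HBS(EUB) clause set $N$ and a predicate $P$. Let $\bar x$ be fresh variables for the arguments of $P$, and let $L$ consist of $\bar x$ and the constants.

An *unfolding* is a finite tree $d$ labelled with clauses of $N$. The clause at the root has head predicate $P$. Each node has one child for each body atom of its clause, and the head predicate of that child is the predicate of the atom. The constraint $\Lambda_d$ contains a copy of the constraint of each node, with fresh variables. It also equates the arguments of each body atom with the head arguments of the corresponding child, and $\bar x$ with the head arguments of the root.

By the usual description of least models, $P(\bar a)$ holds in the least model if and only if $\bar x\mapsto\bar a$ extends to a solution of some $\Lambda_d$.

A set $D$ of bounds is *blocking* if it meets $\operatorname{bnd}(\Lambda_d)$ for every unfolding $d$ with order-consistent $\Lambda_d$. It is *regular* if membership of $\ell\triangleleft t$ depends only on $\ell$, $\triangleleft$, and the state that some deterministic bottom-up tree automaton assigns to $t$.

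**Lemma 9.** Given a regular set $D$ of bounds, it is decidable (a) whether $D$ is blocking, and (b) whether $D$ has a finite blocking subset.

*Proof.* Each symbol of $\Lambda_d$ is an anchor or a pair of a node and a clause variable. We attach the anchors to the root. A set of symbols is then coded by a fixed number of sets of nodes. The atoms of $\Lambda_d$ are determined by the labels and the child relations, so they are MSO-definable. Reachability is MSO-definable, and hence so is the property that $d$ is an unfolding with order-consistent $\Lambda_d$.

For a set $X$ of nodes, an *$X$-derivation* is a derivation by the three rules that uses function atoms only from nodes in $X$. It may use all order atoms. Let $Q$ be the state set of the automaton for $D$. Consider the triples $(u,\triangleleft,q)$ such that some $X$-derivation yields $u\triangleleft t$ for a term $t$ with state $q$. They form the least set closed under finitely many MSO-definable rules, so this set is MSO-definable from $X$. We can therefore compute a formula $\psi(X)$ that says:

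> If the tree is an unfolding $d$ with order-consistent $\Lambda_d$, then some element of $D$ has an $X$-derivation.

The set $D$ is blocking if and only if $\exists X.\psi(X)$ holds in all trees. So (a) follows from Theorem 5(a).

For (b), we show that $D$ has a finite blocking subset if and only if a number $n$ as in Theorem 5(b) exists for $\psi$. A derivation of $\ell\triangleleft t$ applies the function rule once for each occurrence of a function symbol in $t$. So a finite blocking subset yields such an $n$.

Conversely, suppose $|X|\le n$, and take a smallest $X$-derivation of an element of $D$. On any branch, no two applications of the function rule agree in their atom, in the strictness of their conclusion, and in the state of their term. Otherwise we could replace the outer subderivation by the inner one and would still derive an element of $D$. So the derived term has height at most $2kn|Q|$, where $k$ is the maximal number of function atoms in a clause. The finitely many elements of $D$ up to this height form a blocking set. ∎

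**Theorem 10.** Given an HBS(EUB) clause set $N$ and a predicate $P$, one can compute a conjunction $\theta_P(\bar x)$ of disjunctions of bounds with the following property. Over every expansive structure, $\theta_P$ defines $P$ in the least model of $N$.

*Proof.* Order bounds by $(\ell\triangleleft t)\trianglelefteq(\ell\triangleleft t')$ if $t\trianglelefteq t'$. Bounds with different left sides or different relation symbols are incomparable. By Theorem 4 this is a wqo. For bounds $\iota_1,\dots,\iota_m$, let
$$D(\iota_1,\dots,\iota_m)=\{\iota\mid \text{there is no } j \text{ with } \iota_j\trianglelefteq\iota\}.$$
This set is downward closed. It is effectively regular, because an automaton can record which subterms of the terms in $\iota_1,\dots,\iota_m$ embed into its input.

*The hammer.* We maintain a list $V_1,\dots,V_m$ of finite, downward closed, blocking sets. Initially $m=0$.

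1. By Lemma 9(b), look for a tuple $\bar\iota\in V_1\times\dots\times V_m$ such that $D(\bar\iota)$ has a finite blocking subset. For $m=0$, the only candidate is the empty tuple.
2. If there is no such tuple, return $\theta_P=\bigwedge_{j\le m}\bigvee_{\iota\in V_j}\iota$.
3. Otherwise, use Lemma 9(a) to find an $n$ such that the elements of $D(\bar\iota)$ with terms of size at most $n$ form a blocking set. Append this set to the list and go to step 1.

*Termination.* The appended set is finite and downward closed. It contains no earlier $V_j$, because it omits $\iota_j$. By Theorem 4, there is no infinite sequence of such sets.

*Correctness.* Fix an expansive structure and values $\bar a$ for $\bar x$. Let $F$ be the set of all bounds that are false. It is finite by Lemma 6(b). By Lemma 8, $P(\bar a)$ is false in the least model if and only if $F$ is blocking.

If $\theta_P(\bar a)$ is false, then $F$ contains some $V_j$ and is blocking. If $\theta_P(\bar a)$ is true, choose a true $\iota_j\in V_j$ for each $j$. By Lemma 6(a), every bound above a true bound is true, so $F\subseteq D(\bar\iota)$. Since the hammer has stopped, $D(\bar\iota)$ has no finite blocking subset. Hence $F$ is not blocking. ∎

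**Example 11.** In Example 3, the unfolding without a recursive step derives $x\le z$ and $z\le x$. Every other unfolding derives $x<w$ and $z<w+a$. Choosing one bound from each pair gives four blocking sets. They are the clauses of the closed form in conjunctive normal form. The unfolding with $k$ steps also derives $z\le x+a+\dots+a$ with $k$ summands $a$. These bounds do not restrict the least model, since a longer unfolding avoids any finite number of them.

### Deciding Conjectures

The restriction to upper bounds applies only to the clause set. The conjectures in the next theorem may use arbitrary polynomial constraints with rational coefficients, also across sorts.

**Theorem 12.** Let an HBS(EUB) clause set $N$ and a semialgebraic expansive structure $\mathcal B$ be given. Then $N\models_{\mathcal B}\forall\bar y.(\Delta\to\psi)$ is decidable, where $\Delta$ is a conjunction of free atoms and $\psi$ is a first-order formula in which free predicates occur only positively. In particular, all universal conjectures are decidable.

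*Proof.* Treat $\bar y$ as new constants, and add the atoms of $\Delta$ to $N$ as facts. Apply Theorem 10 to every predicate of the resulting set. The closed forms are correct for all values of $\bar y$.

Fix such values. If $\theta_{\mathit{Goal}}$ is true, then $N\cup\Delta$ has no model. Otherwise the least model is a model of $N\cup\Delta$ and is contained in every other one. Since $\psi$ is positive, it then holds in all models if and only if it holds in the least one. So the conjecture is a consequence if and only if
$$\forall\bar y.\ \theta_{\mathit{Goal}}\lor\psi[\theta_P/P]\tag{1}$$
is true in $\mathcal B$, where every free predicate is replaced by its closed form. This is decidable by Tarski's theorem [21].

Finally, conjunctive normal form splits any universal conjecture into finitely many conjectures of the stated shape. ∎

Formula (1) does not depend on $\mathcal B$. A rule set can therefore be verified once for all calibrations of its functions.

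**Corollary 13.** Let $N$ be an HBS(EUB) clause set. Let $\varphi$ be a Boolean combination of free atoms and comparisons between terms of equal sort. It is decidable whether $N\models_{\mathcal B}\forall\bar y.\varphi$ holds for all expansive structures $\mathcal B$.

*Proof.* By (1), it suffices to decide whether a Boolean combination of ground comparisons holds in some expansive structure. Guess a total preorder on its subterms of each sort that satisfies the formula and two necessary conditions:

- $f(\bar t)$ lies strictly above its arguments of the same sort.
- If $\bar t\le\bar t'$ componentwise, then $f(\bar t)\le f(\bar t')$, and strictly so if one component is strict.

These conditions are also sufficient. Take $I_s=\mathbb R$ and realize the preorders by real numbers. Each $f$ with result sort $s$ then has prescribed values $b_j$ at finitely many distinct points $\bar a_j$. For $0<\varepsilon<1$, put $\eta(u)=\min(\varepsilon u,u/\varepsilon)$. Define $f(\bar x)$ as the maximum of the functions
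$$b_j+\sum_i\eta(x_i-a_{j,i})\quad\text{for all } j,\qquad\text{and}\qquad \max_{s_i=s}x_i+\varepsilon\sum_ie^{x_i}.$$
Omit the last function if no argument has sort $s$, and take $\sum_ix_i$ if no function is left. Then $f$ satisfies (E1) and (E2). For small $\varepsilon$, the two conditions give $f(\bar a_j)=b_j$ for all $j$. ∎

**Example 14.** Theorem 12 contains Hashiguchi's limitedness problem [11], so the appeal to Theorem 5(b) reflects the difficulty of the problem. Take a nondeterministic word automaton with transition costs $0$ and $1$. The cost of a word is the least cost of an accepting run.

For each set $S$ of states, use a predicate with arguments $x_q$ for $q\in S$. It holds for the set of initial states if all $x_q\le0$. For each $S$ and each letter, one clause passes to the successor set. It has a premise $x'_q\le x_p+c$ for each transition on that letter from $p\in S$ to $q$ with cost $c$. If $S$ contains final states, a further clause derives $\mathit{Big}(y)$ when $y\le x_q$ for all of them. Then $\forall y.\mathit{Big}(y)$ is a consequence if and only if the accepted words have unbounded cost.

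### Test Points for Satisfiability

For satisfiability, finitely many test points suffice, and the Horn restriction is not needed.

**Theorem 15.** Given a BS(EUB) clause set $N$ and a semialgebraic expansive structure, one can compute an equisatisfiable clause set whose constraints are simple bounds and variable comparisons. In particular, satisfiability is decidable.

*Proof.* Let $L$ be the set of constants, and take the $M_s$ from Lemma 8. They can be chosen rational and computed. Indeed, $\mu_s$ is the least among the anchor values of sort $s$ and the values $f(\mu_{s_1},\dots,\mu_{s_r})$ for symbols $f$ with result sort $s$ and all $s_i<s$.

Let $W=(W_s)_s$ be the least family of sets such that $W_s$ contains $M_s$ and the values of the constants of sort $s$, and also contains $f(\bar w)$ whenever $f$ has result sort $s$, the entries of $\bar w$ are in $W$, and $f(\bar w)\le M_s$. The family is finite by Lemma 6(b), so it can be computed by saturation. For $a\le M_s$ of sort $s$, let $\lceil a\rceil$ be the least element of $W_s$ that is at least $a$.

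For a constraint $\Lambda$, obtain $\Lambda^W$ by restricting each variable of sort $s$ to values at most $M_s$ and replacing each atom $u\le f(\bar v)$ by
$$\lceil u\rceil<f(\lceil\bar v\rceil)\ \lor\ \bigl(\lceil u\rceil=f(\lceil\bar v\rceil)\land(u\notin W\lor\text{all }v_i\in W)\bigr).\tag{2}$$
This is a Boolean combination of simple bounds. We claim that $\Lambda$ is solvable if and only if $\Lambda^W$ is.

Suppose that $\Lambda$ is solvable, and take a solution as in Lemma 8(iii). For each function atom we have $u\le f(\bar v)\le f(\lceil\bar v\rceil)$. The last value is in $W_s$ or exceeds $M_s$, so $\lceil u\rceil\le f(\lceil\bar v\rceil)$. If equality holds and $u\in W$, then $f(\bar v)=f(\lceil\bar v\rceil)$, and (E1) gives $\bar v=\lceil\bar v\rceil$. So (2) holds. Conversely, let $\gamma$ solve $\Lambda^W$. Then $\Lambda$ is order-consistent, and Lemma 7 applies with $m=\lceil\gamma\rceil$ and $Z=\{u\mid\gamma(u)\notin W\}$. This proves the claim.

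Let $N^W$ result from $N$ by replacing every constraint $\Lambda$ by $\Lambda^W$. By propositional compactness, a clause set is unsatisfiable if and only if it has finitely many instances with true constraints whose free parts are contradictory. Given such instances, conjoin variable-disjoint copies of their constraints. Add $x=y$ for all variables of equal sort that received equal values. Every solution of this conjunction again yields contradictory instances, because identical free atoms remain identical. By the claim, unsatisfiability thus passes from $N$ to $N^W$ and back.

Finally, express the sorts by simple bounds and split the clauses on disjunctions in their constraints. Replace the finitely many algebraic thresholds by rationals in the same order. The result belongs to Voigt's fragment BSR(SLR), which allows the constraints $x\triangleleft c$ and $x\triangleleft y$ and has a decidable satisfiability problem [24, Theorem 13]. ∎

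The theorem also decides existential conjectures built by $\land$ and $\lor$ from free literals and EUB atoms, because their negations are equivalent to BS(EUB) clause sets.

## 4 Two Limits of the Hammer

**Non-Horn Clauses:** Without the Horn restriction, a tolerance constraint can express that a colouring of the plane approximates a continuous map. A universal conjecture then quantifies over the scale of the approximation.

**Theorem 16.** It is undecidable whether $N\models\forall z.O(z)$ for a BS(EUB) clause set $N$ and a unary predicate $O$. This holds even with the single sort $\mathbb R$, the single constant $0$, the single function $x+1$, and predicates of arity at most two.

*Proof.* By the Novikov-Boone theorem [3], some finitely presented group has an undecidable word problem. Triangulating its presentation complex gives a finite two-dimensional simplicial complex $K$ with a vertex $v_0$ for which the following is undecidable: given a closed edge path $\pi=v_0,v_1,\dots,v_n$ with $v_n=v_0$ and $n\ge1$, is $\pi$ null-homotopic?

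We use binary predicates $C_v$ for the vertices $v$ of $K$, and unary predicates $S_0,\dots,S_n$ and $O$. Write $x\approx x'$ for $x\le x'+1,\ x'\le x+1$. For pairs of variables, $p\approx q$ is meant componentwise. The set $N$ consists of the following clauses.

1. $\bigvee_vC_v(x,y)$ and $\bigvee_iS_i(x)$.
2. $p\approx q,\ p\approx r\parallel\neg C_u(p)\lor\neg C_v(q)\lor\neg C_w(r)$, whenever $\{u,v,w\}$ is not a simplex.
3. $x\approx x'\parallel\neg S_i(x)\lor\neg S_j(x')$, whenever $|i-j|>1$.
4. $x\le0\parallel S_0(x)$ and $z\le x\parallel O(z)\lor S_n(x)$.
5. $y\le0\parallel\neg S_i(x)\lor C_{v_i}(x,y)$, for all $i$.
6. $x\le0\parallel C_{v_0}(x,y)$.
7. $z\le x\parallel O(z)\lor C_{v_0}(x,y)$ and $z\le y\parallel O(z)\lor C_{v_0}(x,y)$.

We show that $N\not\models\forall z.O(z)$ if and only if $\pi$ is null-homotopic.

Suppose that a model falsifies $O(z)$, and take an integer $T\ge\max(z,1)$. By clauses 1 and 4, we can choose indices $i(k)$ for $k=0,\dots,T$ such that $S_{i(k)}(k)$ holds, $i(0)=0$ and $i(T)=n$. By clause 3, consecutive indices differ by at most one. Hence the path $v_{i(0)},\dots,v_{i(T)}$ is homotopic to $\pi$.

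For each $p\in\{0,\dots,T\}^2$, choose a vertex $c(p)$ such that $C_{c(p)}(p)$ holds. By clauses 5 to 7, we can take $c(k,0)=v_{i(k)}$ on the bottom side and $v_0$ on the other three sides. Cut each unit square into two triangles. By clause 2, $c$ defines a simplicial map from the whole square to $K$. So $\pi$ is null-homotopic.

Conversely, suppose that $\pi$ is null-homotopic. Then there is a continuous map $H:[0,1]^2\to K$ such that $H(\cdot,0)$ runs piecewise linearly through $\pi$ with $H(i/n,0)=v_i$, and $H=v_0$ on the other three sides. For an integer $T$, let $\kappa(x)=\min(1,\max(0,x/T))$ and $H_T(x,y)=H(\kappa(x),\kappa(y))$. By uniform continuity, we can choose $T>n$ so that $p\approx q$ implies that each barycentric coordinate of $H_T(p)$ and $H_T(q)$ differs by less than $1/3$. Define

- $C_v(p)$ if the $v$-coordinate of $H_T(p)$ is at least $1/3$;
- $S_i(x)$ if $|n\kappa(x)-i|\le1/2$;
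- $O(z)$ if $z<T$.

Clause 1 holds because each point of $K$ has at most three nonzero coordinates and $0\le n\kappa(x)\le n$. If the constraint and the three atoms of clause 2 were true, then $u,v,w$ would all have positive coordinates in $H_T(p)$ and would form a simplex. Clause 3 holds because its constraint and atoms imply $|i-j|\le1+n/T<2$. In clause 5, the premises imply that the $v_i$-coordinate of $H_T(x,y)$ is at least $1/2$. Clauses 4, 6 and 7 follow from the boundary values. So we have a model of $N$ that falsifies $O(T)$. ∎

For these clause sets, a false conjecture always has an integer counterexample, and each rational instance $N\models O(c)$ is decidable by Theorem 15. Hence no algorithm can compute a finite set of rational test points that contains a counterexample whenever there is one.

**Non-Expansive Bounds:** A single function that falls below one of its arguments allows exact counting.

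**Theorem 17.** Let $I=(a,\infty)$ with $a\in\mathbb Q\cup\{-\infty\}$. Let $g:I^r\to I$ be continuous, semialgebraic, and strictly increasing in each argument. Suppose that $g(\bar b)<b_i$ for some $\bar b$ and $i$. Then there are unary semialgebraic expansive functions $h_+,h_-$ on $I$ such that satisfiability is undecidable for Horn clause sets with rational simple bounds and upper bounds by $g$, $h_+$ and $h_-$.

*Proof.* By continuity, we may take $\bar b$ rational. Fixing all arguments except the $i$-th gives a unary function $g_0$. Choose rationals $p<q$ close to $b_i$ such that $g_0(q)<p$, and let $J=[p,q]$.

Let $\sigma$ be an increasing, piecewise linear bijection of $J$ with rational coefficients and $\sigma(x)>x$ in the interior. Define $h_\pm=\sigma^{\pm1}\circ g_0^{-1}$ on $g_0(J)$, and extend both functions continuously with slope $1$ to the rest of $I$. They are expansive, because $g_0(J)$ lies strictly below $J$. For $x,y\in J$,
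$$y\le\sigma^{\pm1}(x)\iff\exists z.\ z\le g_0(x)\land y\le h_\pm(z).$$
The equation $y=\sigma(x)$ is equivalent to $y\le\sigma(x)\land x\le\sigma^{-1}(y)$. So it can be used as a premise of a clause.

Fix a rational $c$ in the interior of $J$, and represent $n\in\mathbb N$ by $\sigma^n(c)$. These values increase strictly. The zero test is $x=c$, its complement is $x>c$, increment is $x'=\sigma(x)$, and decrement is $x=\sigma(x')$. Given a two-counter machine, use one binary predicate per instruction and one Horn clause per transition. Add a fact for the initial configuration and a negative clause for the halting instruction. This set is satisfiable if and only if the machine does not halt, which is undecidable [18]. ∎

Theorems 12 and 17 leave little room between them. Suppose that $g$ is strictly increasing, has at least two arguments, and satisfies $g(\bar b)=b_i$ somewhere. Lowering another argument then makes $g$ smaller than $b_i$. So among the continuous, strictly increasing, semialgebraic functions on one sort, the only ones covered by neither theorem are unary functions with $g(x)\ge x$ that have a fixed point.

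## 5 Conclusion

Horn clauses with expansive upper bounds have computable quantifier-free least models, although their bottom-up evaluation can diverge. For semialgebraic functions this decides universal conjectures. It extends the verification of supervisor rules from thresholds to recursive upper bounds that use tolerances, sums and products of unbounded reals. The Horn restriction is essential for universal conjectures, but not for satisfiability.

Three questions remain open. The first is the complexity of the hammer, for which our termination argument gives no useful bound. The second is whether closed forms survive the addition of unary functions that touch the diagonal. The third is whether the limitedness tests can be replaced by an acceleration technique that runs inside a Datalog engine.
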